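\documentclass{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathrm{E}}
\newcommand{\acc}{\mathbf{1}_{\mathcal{A}}}
\newcommand{\step}[1]{\medskip\noindent\emph{#1}}

\begin{document}

\begin{frontmatter}

\title{Tight Bounds from a Card Trick}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We show that certifying $h$ bits of entropy per character in the output of an arbitrary $\sigma$-ary $k$th-order Markov source takes $\min\{\sigma^{(k+1)/2},\ \sigma^{3k/5}+2^{h/2}\sigma^{k/2}\}$ characters, up to polylogarithmic factors, for $h$ bounded away from $0$ and $\log_2\sigma$. The upper bound assumes nothing about mixing or stationarity, and the lower bound comes from a new card trick.
\end{abstract}

\end{frontmatter}

In a well-known card trick, a magician hears the colours of a few consecutive cards and names them, which is possible because that sequence of colours occurs nowhere else in the deck. Gagie~\cite{Gag10} noticed that a shuffled deck often serves as well as a prepared one, and he turned this observation into a lower bound (see also~\cite{Gag09}). A random $\sigma$-ary string of length $o(\sigma^{k/2})$ rarely repeats a $k$-tuple, and a string that repeats no $k$-tuple could have come from a deterministic $k$th-order Markov source.

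\begin{theorem}[Gagie, 2010~\cite{Gag10}] \label{thm:gagie}
Telling the unbiased memoryless source from an unknown deterministic $k$th-order Markov source, with error probability at most $1/3$, takes $\Omega(\sigma^{k/2})$ characters.
\end{theorem}

We can rule out determinism as soon as some $k$-tuple has been followed by two different characters, but that tells us almost nothing about the entropy. A source might improvise at the few $k$-tuples we are likely to see twice and recite from a script everywhere else. In this paper we determine how long it takes to rule that out too.

A $k$th-order Markov source $P$, with $k\geq1$ and $\sigma\geq2$, draws its first $k$ characters from an arbitrary distribution. It draws each later character from a distribution determined by the preceding $k$ characters, called the \emph{context}. We write $P(s)$ for the probability that its output starts with $s$, and $U$ for the unbiased memoryless source. We say an algorithm that reads a string $s$ of length $n$ \emph{certifies entropy $h$} if
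\begin{itemize}
\item when $s$ comes from $U$, it accepts with probability at least $2/3$;
\item when $s$ comes from any $k$th-order Markov source $P$, the probability that it accepts and $P(s)\geq2^{-hn}$ is at most $1/3$.
\end{itemize}
This is the kind of guarantee we want before using $s$ as a supply of random bits. Theorem~\ref{thm:gagie} concerns the case $h=0$, and our main result is the following theorem.

\begin{theorem} \label{thm:main}
If $0<\epsilon\leq1/2$ and $\epsilon\leq h\leq\log_2\sigma-\epsilon$, then the least number of characters with which we can certify entropy $h$ is within a factor of $((k/\epsilon)\log_2\sigma)^{O(1)}$ of
\[\min\left\{\sigma^{(k+1)/2},\ \ \sigma^{3k/5}+2^{h/2}\sigma^{k/2}\right\}.\]
\end{theorem}

Over a fixed alphabet, then, ruling out any constant loss of entropy costs only a factor polynomial in $k$ more than ruling out determinism. We can do it for $k=(2-o(1))\log_\sigma n$, although the expected $k$th-order empirical entropy of a random string already vanishes at $k=(1+\epsilon)\log_\sigma n$~\cite{Gag10}. Over a large alphabet, the exponent jumps when we pass from $h=0$ to any positive constant $h$. For example, a Markov chain on $\sigma$ states that uses a hundredth of a bit of randomness per step can pass for uniform noise for about $\sigma^{3/5}$ steps, and no longer. For $k\geq5$, certifying that hundredth of a bit is about as hard as certifying nearly all $\log_2\sigma$ bits.

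Two-sided estimation of the entropy rate requires assumptions about mixing~\cite{KV16}. For reversible chains on $S$ states, Han et al.~\cite{HJLWWY18} showed that it takes $\Theta(S^2/\log S)$ steps over a wide range of relaxation times. Sk\'orski~\cite{Sko26}, motivated by the validation of entropy sources, gave tight bounds for learning a binary source of bounded bias, and these are at least of order $2^k$. The bounds for testing the identity of a Markov chain from one trajectory in~\cite{DDG18,CB19,WK20} use other notions of distance and are at least linear in the number of states. Counting matches tests uniformity with a square-root number of \emph{independent} samples~\cite{GR00,Pan08}. Applying such statistics to overlapping tuples goes back to Good~\cite{Goo53}, although uniform $k$-tuple frequencies alone do not imply high entropy~\cite{Rya19}. For arbitrary Markov sources, we are not aware of an earlier upper bound of the form $\sigma^{(1-\Omega(1))k}$, nor of a lower bound that improves the exponent in Theorem~\ref{thm:gagie} for constant $h$.

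We prove the lower bound first and then the two upper bounds. Throughout, $N=\sigma^k$ and $z$ is an integer that is at least $\log_2N$ and at least a sufficiently large absolute constant $z_0$. All implied constants are absolute. Our powers of $z$ are very large and we have not tried to reduce them. We use Chernoff's, Doob's and Pinsker's inequalities freely. A \emph{match} is a pair of positions holding equal tuples, and the first statement below is from~\cite{Gag10}.

\begin{lemma} \label{lem:match}
In a string from $U$, two $j$-tuples at distinct positions match with probability $\sigma^{-j}$, even if they overlap. For tuples of length at most $k+1$, two such events are independent unless each tuple in the second starts within $2k$ positions of a tuple in the first.
\end{lemma}

\begin{proof}
Reveal the characters from left to right: each character of the later tuple must equal one already revealed. Now suppose a tuple in the second event starts more than $2k$ positions from both tuples in the first. Either it overlaps none of the other three, or it overlaps its partner and the two events involve disjoint sets of characters. In both cases the events are independent.
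\end{proof}

Consider a magician who wants to call out $n$ random-looking characters while making almost no random choices. She has a shuffled deck of $\sigma$ cards, one card per character, for each of the $v=\sigma^{k-1}$ tuples of length $k-1$. Before the show she fixes $k-1$ uniformly random opening characters and deals a \emph{hand} of $d$ cards from each deck. For each $(k-1)$-tuple $u$ she then deals $r$ \emph{scripts}. A script is a continuation of $u$ by $L$ characters, each dealt without replacement from the deck of the $k-1$ characters preceding it. The deal \emph{fails} if some deck is asked for more than $d$ script cards.

At each step $t=k,\ldots,n$ of the show she has a mode $m_t\in\{0,1\}$. At step $k$, and independently with probability $\kappa$ at each later step, she makes a \emph{toss}: she sets her mode to 1 with probability $\alpha$ and to 0 otherwise, and she picks a uniform index in $\{1,\ldots,r\}$. Between tosses her mode stays the same. Let $u_t$ be the $k-1$ characters preceding position $t$. In mode 1 she calls out a uniformly random card from the hand of $u_t$, and keeps the card. On entering mode 0 she starts the script of $u_t$ with the chosen index, and follows it as long as she stays in mode 0. Should a script run out, she switches to mode 1.

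The last $k$ characters name a deck and a card, and that card lies in just one hand or at just one place in one script. Therefore, once a successful deal is fixed, the magician is a $k$th-order Markov source. Her scripts rarely repeat a $k$-tuple, so her hands must supply all the repeats the audience expects. A pair of steps are both in mode 1 with probability about $\alpha^2$, and she compensates by taking $d=\alpha^2\sigma$. She needs $1/\kappa\gg n^2/N$ to avoid reusing a script, and $1/\kappa\ll N^2/n^3$ to keep the repeats from visibly bunching together. These requirements are compatible until $n$ reaches $N^{3/5}$, which leads to the following theorem.

\begin{theorem} \label{thm:lower}
If an algorithm certifies entropy $h\geq1/z$ from $n$ characters, then
\[n>\sqrt{N\lfloor2^h\rfloor/2}\qquad\text{and}\qquad n>z^{-20}\min\{\sqrt{N\sigma},\,N^{3/5}\}\,.\]
\end{theorem}

\begin{proof}
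For the first bound, fix the first $k$ characters at random and give each context $\lfloor2^h\rfloor$ slots, filled with independent uniform characters. The source emits the content of a uniformly chosen slot, so all its outputs have $P(s)\geq2^{-hn}$. Averaged over sources, the output can be coupled to agree with $U$ until a slot is reused. By Lemma~\ref{lem:match} this happens with probability at most $\binom n2/(N\lfloor2^h\rfloor)$. If the first bound is false then some source is accepted with probability at least $2/3-1/4>1/3$.

Suppose the first bound is true and the second is false, so that $\sigma\geq z^{40}/2$. We use the card trick with
\[d=\left\lceil\frac{\sigma}{z^6}\right\rceil,\quad
\alpha=\sqrt{\frac d\sigma}\,,\quad
\kappa=\frac{N}{z^{13}n^2}\,,\quad
L=\left\lceil\frac{z^2}{\alpha\kappa}\right\rceil,\quad
r=\left\lfloor\frac{d}{12kL}\right\rfloor.\]
Then $\alpha=\Theta(z^{-3})$, $1/n\leq\kappa<1$, $\sigma\kappa\geq z^{27}$ and $r=\Omega(\sigma\kappa/z^{12})$. Also,
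\[A:=\frac{n^2}{N\sigma}\leq z^{-40}\qquad\text{and}\qquad B:=\frac{n^3}{\kappa N^2}\leq z^{-87}\,.\]

\step{The deal rarely fails.}
Deal the hands and then the scripts, one at a time. Before failure, each card is uniform among at least $\sigma-2d$ cards, and $(1-2d/\sigma)^{-k}\leq2$. Fix a deck $u$ and a position $j\leq L$. If $j\geq k$ then each of the $vr$ scripts asks $u$ for its $j$th card with probability at most $2/v$, given everything dealt before its preceding $k-1$ cards. If $j<k$ then only $r\sigma^{j-1}$ scripts can do so, each with probability at most $2\sigma^{1-j}$ given the earlier scripts. Hence the number of requests to $u$ from positions in one residue class modulo $k$ is dominated by a sum of independent indicators with mean at most $2rL\leq d/(6k)$. By Chernoff and union bounds, the deal fails with probability at most $kv2^{-d/k}=O(1/z)$.

\step{The magician uses little randomness.}
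The tosses produce $L$ consecutive steps in mode 0 with probability at most $n(1-\alpha\kappa)^{L-1}=O(1/z)$, and otherwise no script runs out. The mode sequence they produce has entropy $O(\alpha n\log(1/\alpha))$. In expectation she chooses at most $\alpha n$ cards from hands and $\alpha n+1$ scripts, at a cost of at most $\log_2\sigma\leq z$ bits each. The expected total cost is $O(n/z^2)$ bits. Since $P(s)$ is at least the probability of her choices, Markov's inequality gives $P(s)\geq2^{-n/z}\geq2^{-hn}$ with probability $1-O(1/z)$.

\step{The probability of a string.}
A given successful deal that takes $n_u$ cards from each deck $u$ has probability $\prod_u(\sigma-n_u)!/\sigma!$. This holds whatever the order in which places in hands and scripts are filled, provided each script is filled from left to right. We may therefore deal each card only when the magician first needs it, and finish the deal after the show. Let $Q(s)$ be the probability that this lazy show produces $s$ without a failure so far.

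Fix $s$, and call step $t$ a \emph{repeat} if the $k$-tuple ending there has occurred before. Let $R$ be the number of repeats. Let $I$ be the set of steps whose $k$-tuples occur more than once, so $|I|\leq2R$. Let $\Pi$ be the set of pairs $t'<t$ with $u_{t'}=u_t$, and let $c_t$ be the number of these pairs ending at $t$.

Suppose that all steps in $I$ have mode 1, that no script is reused or runs out, and that every $c_t\leq d/2$. A repeat then has probability $1/d$, which is $\alpha^{-2}$ times its probability under $U$. At any other step $t$, let $a_t$ be the number of distinct cards of deck $u_t$ already called, $b_t$ of them from the hand. The ratio to the probability under $U$ is
\[\frac{1-m_tb_t/d}{1-a_t/\sigma}\geq\exp\left(\frac{a_t}{\sigma}-\frac{m_tb_t}{d}-\frac{c_t^2}{d^2}\right).\]

The tosses cut the show into intervals. Let $W$ be the union of those meeting $I$, and let $\Pi_W$ be the set of pairs in $\Pi$ with an end in $W$. Given the times of the tosses, all of $W$ has mode 1 with probability at least $\alpha^{2R}$, which cancels the factors from the repeats. Conditioning on this event is the same as drawing the modes $m_t$ unconditionally and then overwriting them with 1 on $W$. Summed over the steps that are not repeats, $a_t$ counts at least the pairs in $\Pi\setminus\Pi_W$. Thus
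\begin{gather*}
Q(s)\geq U(s)\,\E\left[\mathbf 1_{\mathcal G}\,e^{-\Gamma}\right],\\
\Gamma=\frac1d\sum_{(t',t)\in\Pi}(m_{t'}m_t-\alpha^2)+\frac{2|\Pi_W|}{d}+\sum_t\frac{c_t^2}{d^2}\,.
\end{gather*}
Here the expectation is over unconditioned tosses. The event $\mathcal G$ is that every $c_t\leq d/2$, no $L$ consecutive modes are 0, and no two tosses have both the same $u_t$ and the same index.

\step{Comparison with $U$.}
Now draw $s$ from $U$, independently of the tosses, and apply Lemma~\ref{lem:match} to the three terms of $\Gamma$.

In the first term, write the indicator of $u_{t'}=u_t$ as $1/v$ plus a centred variable. Since $\sum_tm_t$ has variance $O(n/\kappa)$, the constant parts contribute $O(n\sqrt{n/\kappa}/(dv))=O(\alpha^{-2}\sqrt B)$ in expected absolute value. Given the modes, the centred parts contribute mean 0 and variance $O(k^2n^2/(vd^2))=O(\alpha^{-4}k^2A)$.

For the second term, there are at most $n^2/N$ ordered matches of $k$-tuples in expectation. Each is independent of all but $O(k^2)$ of the events $u_{t'}=u_t$. Steps $i$ and $t$ lie in the same interval with probability $(1-\kappa)^{|i-t|}$. Hence
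\[\frac{\E|\Pi_W|}{d}=O\left(\frac{n^2}{Nd}\left(\frac{n}{\kappa v}+k^2\right)\right)=O(\alpha^{-2}(B+k^2A))\,.\]

The third term has expectation $O((n^3/v^2+kn^2/v)/d^2)=O(\alpha^{-4}(B+kA))$, which also bounds the probability that some $c_t>d/2$.

Finally, two tosses share a deck and an index with probability $O(\kappa^2n^2/(vr))=O(1/z)$. Altogether $\E|\Gamma|=O(1/z)$ and $\Pr[\mathcal G]=1-O(1/z)$, so
\[\sum_s\min\{Q(s),U(s)\}\geq\Pr[\mathcal G]-\E|\Gamma|=1-O(1/z)\,.\]
Therefore, with probability at least $2/3-O(1/z)$, the deal succeeds, the algorithm accepts and $P(s)\geq2^{-hn}$. For some successful deal the conditional probability exceeds $1/3$, a contradiction.
\end{proof}

The first obstacle to an upper bound is that we see only one string, from a source that need not mix. We overcome it by showing that the matches in the string are themselves evidence of mixing. The source's forecast of its distant future usually changes slowly, and it is the same at any two occurrences of a context. If the matches connect the string well enough, then the forecast is nearly constant, and separate excerpts behave like independent samples. The entropy argument for slow change is adapted from the study of harmonic functions~\cite{BDKY15}, and the passage from cuts to $\ell_1$ distances is standard~\cite{LLR95}.

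From now on, let
\[\eta=z^{-24}\qquad\text{and}\qquad\Lambda=z^{1000}\,.\]
A \emph{walk} $x_0,x_1,\ldots$ is either the sequence of all contexts in the output or the sequence of every $(k+1)$st one. In both cases it is a Markov chain. A \emph{step} consists of a context in the walk and the character that follows it. Fix $p$ with $(1+1/z)/\sigma\leq p\leq1$, and call a step, or its character, \emph{likely} if the source gives that character probability at least $p$ in that context. A \emph{run from $\rho$} is a walk whose first context has distribution $\rho$. Runs of $U$ start from the uniform distribution.

Let $\ell$, $b$ and $\tau$ be integers with
\[\Lambda\sqrt N\leq\ell\leq\Lambda^2N\,,\qquad z^3\lceil N/\ell\rceil\leq b\leq\eta^{10}\ell\,,\qquad\tau=b/\eta^9\,,\]
so $\tau\leq\eta\ell$. The forecast $\Phi_x$ is the distribution of $x_T$ given $x_0=x$, where $T$ is uniform on $\{1,\ldots,\tau\}$. Given $\rho$, we call $x$ \emph{forgetful} if $\|\Phi_x-\rho\|_1\leq\eta$. A \emph{check} is a possibly randomized test on the first $\ell$ steps of three runs. We call $(P,\rho)$ \emph{plausible} for a check if
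\begin{itemize}
\item[(a)] three independent runs from $\rho$ pass with probability at least $1-\eta$;
\item[(b)] with probability at least $1-\eta$, the times in $[0,\ell)$ at which a run from $\rho$ is not at a forgetful context can be covered by at most $\eta\ell/b$ intervals of length $b$.
\end{itemize}

\begin{lemma} \label{lem:reduction}
Suppose three independent runs of $U$ pass a check with probability at least $1-\eta^3$. Suppose also that there is an independent random index $J\in[0,\ell)$ such that, for every plausible $(P,\rho)$, step $J$ of a run from $\rho$ is likely with probability $O(z^{-3})$. Then there is an event $\mathcal A$, determined by the first $n=\Theta(\ell/\eta^4)$ steps of the walk, that has probability at least $1-2\eta$ under $U$ and, for every source, satisfies
\[\E[\acc\cdot(\text{fraction of the $n$ steps that are likely})]=O(z^{-3})\,.\]
\end{lemma}

\begin{proof}
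Let $m=\lceil\ell/(b\eta^4)\rceil$ and $n=mb$, and cut $[0,n)$ into $m$ \emph{cells} of length $b$. Call the walk \emph{well connected} if $\min\{|S|,|S'|\}\leq|R|$ for every partition of the cells into $S$, $S'$ and $R$ such that no context occurs in both $S$ and $S'$.

Choose $t_0$ uniformly from $[0,n-6\ell)$ and let $t_j=t_0+2j\ell$. For $j=0,1,2$, take the excerpt of $\ell$ steps starting at $t_j+T_j$, where the $T_j$ are independent and uniform on $\{1,\ldots,\tau\}$. Call these excerpts $X$, $Y$ and $Z$. Let $\mathcal A$ be the event that the walk is well connected and that, given the walk, the excerpts fail the check with probability at most $\eta^2$.

\step{The unbiased source is accepted.}
Under $U$ the excerpts are independent runs, so the second condition fails with probability at most $\eta$. For the first, consider two groups of $a$ and $a'\geq a$ independent uniform contexts. The second contains at least $\min\{N/2,a'/4\}$ distinct contexts except with probability $e^{-\Omega(a')}$. Thus the groups are disjoint with probability at most $2e^{-\Omega(a\min\{1,a'/N\})}$.

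A violating partition has, without loss of generality, $|R|<|S|\leq|S'|$ and so $|S'|\geq m/3$. Using only every $k$th context, we see that it violates the condition with probability at most $2e^{-\Omega(|S|z^2)}$. For each value of $|S|$ there are at most $m^{2|S|}=e^{O(|S|z)}$ such partitions, so the total probability is less than $\eta$.

\step{Forecasts change slowly.}
Now fix any source. Let $\mathcal F_t$ be the output up to the end of $x_t$, and let $q_{t,u}$ be the distribution of $x_u$ given $\mathcal F_t$. Then $q_{t,u}$ is a martingale in $t$, and $\Phi_{x_t}=\frac1\tau\sum_{u=t+1}^{t+\tau}q_{t,u}$. For a cell $I=[c,c+b)$, define
\[V(I)=\sum_y\left(\max_{t\in I}\Phi_{x_t}(y)-\min_{t\in I}\Phi_{x_t}(y)\right).\]
If a martingale is bounded by 1 in absolute value and has last term $M$, then integrating Doob's inequality bounds its expected maximum absolute value by $1/(nN)+\ln(nN)\,\E|M|$. We apply this to $q_{t,u}(y)-q_{c,u}(y)$, $c\leq t\leq c+b$, for the indices $u\in[c+b,c+\tau]$, which appear in every forecast in the cell. We apply it to $q_{t,u}(y)$ for the fewer than $2b$ other indices that appear in any of them. This gives
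\[\E[V(I)]\leq O(1/n)+O(z)\left(\frac b\tau+\frac1\tau\sum_{u=c+b}^{c+\tau}\E\|q_{c+b,u}-q_{c,u}\|_1\right).\]
By Pinsker's inequality,
\[\E\|q_{c+b,u}-q_{c,u}\|_1^2\leq2\left(H(x_u\mid\mathcal F_c)-H(x_u\mid\mathcal F_{c+b})\right).\]
For each $u\leq2n$, the right-hand sides telescope over the cells to at most $2\log_2N\leq2z$. By the Cauchy--Schwarz inequality,
\begin{equation} \label{eq:slow}
\frac1m\sum_I\E[V(I)]=O\left(z^{3/2}\sqrt{b/\tau}\right)=O(\eta^4)\,.
\end{equation}

\step{On $\mathcal A$, forecasts are nearly constant.}
Define
\[\Delta(I)=\frac1m\sum_{I'}\ \max_{t\in I,\,t'\in I'}\|\Phi_{x_t}-\Phi_{x_{t'}}\|_1\,,\]
so that $\|\Phi_{x_t}-\Phi_{x_{t'}}\|_1\leq\Delta(I)+\Delta(I')$ whenever $t\in I$ and $t'\in I'$. Let $\phi$ be a $\{0,1\}$-valued function of contexts, and let $R$ be the set of cells on which $\phi$ is not constant. In a well-connected walk, $\phi$ takes a single value on all but $2|R|$ cells. Thus it is constant on $I\cup I'$ for all but a $4|R|/m$ fraction of the pairs of cells. Take $\phi(x)=\mathbf 1[\Phi_x(y)>\lambda]$, integrate over $\lambda\in[0,1]$ and sum over $y$. This yields $\sum_I\Delta(I)\leq4\sum_IV(I)$, so by~\eqref{eq:slow},
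\begin{equation} \label{eq:constant}
\E\left[\acc\cdot\frac1m\sum_I\Delta(I)\right]=O(\eta^4)\,.
\end{equation}

\step{On $\mathcal A$, excerpts are nearly independent.}
Let $\rho=\Phi_{x_{t_0}}$. For a function $F(\rho,X,Y,Z)$ with values in $[0,1]$, let $F_j$ be the result of keeping the first $j$ excerpts and averaging over independent runs from $\rho$ in place of the others. Thus $F_3=F$, and $F_0$ depends only on $\rho$. We claim that
\begin{equation} \label{eq:hybrid}
|\E[\acc F]-\E[\acc F_0]|=O(\eta^2)\,.
\end{equation}
Let $M_t=\Pr[\mathcal A\mid\mathcal F_t]$, so that $\E[\acc F_j]=\E[M_{t_j}F_j]$. The increments of $M$ are orthogonal and their expected squares sum to at most 1. Since $t_0$ is uniform, $\E(M_{t_{j+1}}-M_{t_j})^2=O(\ell/n)=O(\eta^4)$. Hence $\E[M_{t_{j+1}}F_{j+1}]$ is within $O(\eta^2)$ of $\E[M_{t_j}F_{j+1}]$. Given everything up to time $t_j$, the next excerpt is a run from $\Phi_{x_{t_j}}$. So the latter expectation differs from $\E[M_{t_j}F_j]$ by at most
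\[\E\left[M_{t_j}\|\Phi_{x_{t_j}}-\rho\|_1\right]=\E\left[\acc\|\Phi_{x_{t_j}}-\Phi_{x_{t_0}}\|_1\right]=O(\eta^4)\,,\]
by~\eqref{eq:constant}. Summing over $j=0,1,2$ proves~\eqref{eq:hybrid}.

We use~\eqref{eq:hybrid} three times. First, let $F$ be the probability that the check fails. Then $\E[\acc F]\leq\eta^2$ by the definition of $\mathcal A$.

Second, let $F$ indicate that $X$ has no cover as in (b). Call a cell bad if $\Delta(I)>\eta/2$. If the cell of $t_0$ is not bad, then all contexts outside bad cells are forgetful. The excerpt $X$ meets any given cell with probability $O(\ell/n)$, so~\eqref{eq:constant} and Markov's inequality give $\E[\acc F]=O(\eta^2)$. From these two cases, the probability that $\mathcal A$ holds and $(P,\rho)$ is not plausible is $O(\eta)$.

Third, let $F$ be the probability over $J$ that step $J$ of $X$ is likely. We obtain $\E[\acc F]=O(z^{-3})$. The lemma follows because $t_0+T_0+J$ is independent of the walk and within $O(\eta^4)$ of uniform on $[0,n)$ in total variation.
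\end{proof}

The second obstacle is the one the magician exploits. Even for independent runs, the expected number of matches need not resemble the number we see, because it can be dominated by rare events such as reusing a script. Our first algorithm counts matches of both $k$-tuples and $(k+1)$-tuples. We show that if both counts are usually right, then the matches we do see are spread evenly over the whole De Bruijn graph, which leaves the source no time for scripts. To limit the effect of rare events we count only matches that come early or late in a run, in the spirit of first- and last-visit arguments for intersections of Markov chains (see, e.g.,~\cite{LPS03}). In the next two theorems we count the first $k$ characters as likely.

\begin{theorem} \label{thm:edges}
There is an algorithm that reads $n\leq z^{O(1)}\sqrt{N\sigma}$ characters and accepts $U$ with probability at least $1-1/z$. For every $k$th-order Markov source, the probability that it accepts and more than $n/z$ of the characters are likely is at most $1/z$.
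\end{theorem}

\begin{proof}
We apply Lemma~\ref{lem:reduction} to the walk of all contexts, with
\[g=\Lambda\lceil\sqrt{N\sigma}\rceil,\quad\ell=zg,\quad b=\eta^{10}\ell,\quad C=\frac{g^2}N,\quad C'=\frac{(g-1)^2}{N\sigma}\,.\]
We view a $(k+1)$-tuple $e$ as an \emph{edge} from its first context to its last, with transition probability $P(e)$.

The check ignores the third run. It draws independent $\zeta$ and $\zeta'$ with $\Pr[\zeta\geq j]=\Pr[\zeta'\geq j]=(1-1/g)^j$, and truncates the other two runs to paths $X=X_0,\ldots,X_\zeta$ and $Y=Y_0,\ldots,Y_{\zeta'}$. It passes if
\begin{itemize}
\item[(i)] $\zeta,\zeta'<\ell$;
\item[(ii)] the number of context matches between $X$ and $Y$ is within $\eta C$ of $(\zeta+1)(\zeta'+1)/N$;
\item[(iii)] the number of edge matches between them is within $\eta C'$ of $\zeta\zeta'/(N\sigma)$;
\item[(iv)] $Y$ uses no edge more than $C'$ times.
\end{itemize}
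Under $U$, given lengths satisfying (i), Lemma~\ref{lem:match} shows that the two counts have the stated means and have variances $O(k^2z^2C)$ and $O(k^2z^2C')$. It also shows that $Y$ has $O(z^2C')$ edge matches with itself in expectation, whereas violating (iv) takes $\Omega(C'^2)$. Since $C\geq C'\geq\Lambda^2/2$, the check fails with probability at most $\eta^3$.

Let $(P,\rho)$ be plausible, let $\mathcal G$ be the event that the check passes, and let $\delta=z^2\sqrt\eta=z^{-10}$. On $\mathcal G$ there are at most $2z^2C$ context matches and $2z^2C'$ edge matches. Let $g\pi(x)$ be the expected number of visits of $X$ to $x$, and let $\pi(e)=\pi(x)P(e)$ for an edge $e$ leaving $x$. Then $\pi$ is a probability distribution both on contexts and on edges.

\step{Marking a match.}
Consider outcomes $(X,Y)$ with one match marked, each weighted by the probability of $(X,Y)$. Those with a marked context match at $x$ have total weight $g^2\pi(x)^2$. After normalizing, the four pieces of $X$ and $Y$ before and after the mark are independent, because the source is Markov and the lengths are geometric. Let $a(x)$ be the probability of $\mathcal G$ under this distribution. Marked edge matches at $e$ have total weight $(g-1)^2\pi(e)^2$, and we define $a(e)$ in the same way. We set $a=0$ where $\pi=0$.

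By (ii), (iii), $\Pr[\mathcal G]\geq1-\eta$ and the Cauchy--Schwarz inequality,
\begin{equation} \label{eq:counts}
N\sum_x\pi(x)^2a(x)=1\pm O(\delta)\,,\qquad N\sigma\sum_e\pi(e)^2a(e)=1\pm O(\delta)\,.
\end{equation}
We claim also that
\begin{equation} \label{eq:zeroone}
N\sum_x\pi(x)^2a(x)(1-a(x))=O(\delta)\,.
\end{equation}
By the Efron--Stein inequality (see, e.g.,~\cite{BLM13}), the variance $a(x)(1-a(x))$ is at most the sum, over the four pieces, of the probability that $\mathcal G$ holds but fails when that piece is resampled. For the piece of $X$ after the mark, multiplying by $g^2\pi(x)^2$ and summing over $x$ gives
\[\E\left[\mathbf 1_{\mathcal G}\sum_{(i,j):\,X_i=Y_j}\Pr[\text{not }\mathcal G\mid X_0,\ldots,X_i,Y]\right]\leq2z^2C\cdot2\sqrt\eta\,.\]
The bound holds because the conditional probabilities form a martingale as $X$ is revealed, and its expected supremum is at most $2\sqrt\eta$ by Doob's $L^2$ inequality. For the piece before the mark we reveal $X$ backward from its end; given a suffix, the distribution of the rest depends only on the suffix's first context. The pieces of $Y$ are symmetric. This proves~\eqref{eq:zeroone}.

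\step{Comparing contexts with edges.}
Let $f(x)=N\pi(x)a(x)$ and $F(e)=N\sigma\pi(e)a(e)$. For an edge $e$ from $x$ to $y$, let $f^-(e)=f(x)$ and $f^+(e)=f(y)$. We take $L^2$ norms and inner products with respect to a uniformly random edge. By~\eqref{eq:counts} and~\eqref{eq:zeroone},
\[\|f^-\|^2=\|f^+\|^2=1\pm O(\delta)\qquad\text{and}\qquad\|F\|^2\leq1+O(\delta)\,.\]

Call a marked match \emph{early} if (iv) holds and the piece of $X$ before the mark has at most $2z^2C'$ edge matches with the whole of $Y$. On $\mathcal G$ every match is early, and no outcome has more than $3z^2C'$ early edge matches. Let $c(e)\geq a(e)$ be the probability that a marked match at $e$ is early, and let $G(e)=N\sigma\pi(e)c(e)$. Counting early edge matches outside $\mathcal G$ gives
\[\|G-F\|^2\leq N\sigma\sum_e\pi(e)^2(c(e)-a(e))\leq3z^2\eta\leq\delta^2\,.\]

Now $c(e)$ is also the probability that a marked context match at $x$ is early, given that $Y$ leaves the mark along $e$. Since $Y$ ends at the mark with probability $1/g$,
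\[\pi(x)a(x)\leq\pi(x)/g+\sum_{e\text{ leaving }x}\pi(e)c(e)\,.\]
That is, the average of $G$ over the edges leaving $x$ is at least $f(x)-N\pi(x)/g$. The function $N\pi(x)/g$ has norm at most $\sqrt N/g\leq\delta$. Therefore $\langle G,f^-\rangle\geq1-O(\delta)$, so $\langle F,f^-\rangle\geq1-O(\delta)$ and $\|F-f^-\|^2=O(\delta)$.

We repeat this argument using the piece of $X$ after the mark to define $c(e)$. At a marked match at $y$, the path $Y$ starts at the mark with probability $\rho(y)/(g\pi(y))$, and arrives along $e$ with probability at most $\pi(e)/\pi(y)$. So
\[\pi(y)a(y)\leq\rho(y)/g+\sum_{e\text{ entering }y}\pi(e)c(e)\,,\]
and in the same way $\|F-f^+\|^2=O(\delta)$.

\step{Spreading over the De Bruijn graph.}
We now have $\|f^+-f^-\|=O(\sqrt\delta)$. A uniformly random path of $k$ edges has independent uniform endpoints, so by the triangle inequality $f$ has standard deviation $O(k\sqrt\delta)=O(z^{-4})$. Since $f$ is nonnegative and has norm $1\pm O(\delta)$, it follows that $\|F-1\|=O(z^{-4})$.

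Because $\pi(e)\geq F(e)/(N\sigma)$ and $\sum_e\pi(e)=1$, the distribution $\pi$ on edges is within $O(z^{-4})$ of uniform in total variation. Hence
\[\sum_x\ \sum_{e\text{ leaving }x}|\pi(e)-\pi(x)/\sigma|=O(z^{-4})\,.\]
A likely edge contributes at least $\pi(e)/(z+1)$ to this sum, so the likely edges have total mass $O(z^{-3})$. Finally, $\pi$ is the distribution of step $J$ of an untruncated run when $J$ is distributed as $\zeta$, and conditioning on $J<\ell$ changes this by at most $e^{-z}$.

Lemma~\ref{lem:reduction} thus applies, and we accept when $\mathcal A$ holds. By Markov's inequality, the probability that we accept with more than a $1/z$ fraction of likely characters is $O(z^{-2})\leq1/z$.
\end{proof}

\noindent This algorithm can be made to run in $nz^{O(1)}$ time. There are only $z^{O(1)}$ cells, so we can require that every two share a context and that $z/\eta^2$ sampled triples of excerpts all pass the check. Then $U$ is rejected with probability $O(z\eta)$, and a string outside $\mathcal A$ is accepted with probability at most $e^{-z}$.

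With far fewer than $\sqrt{N\sigma}$ characters we expect no matching $(k+1)$-tuples at all, so we need a different argument. Our second algorithm looks for the two flaws the magician had to balance: long clusters of matches, and matches that bunch together in time. We show that every source with many likely characters must exhibit one of these flaws, or else get the basic counts of matches wrong.

\begin{theorem} \label{thm:threefifths}
Theorem~\ref{thm:edges} also holds with $n\leq z^{O(1)}\left(N^{3/5}+\sqrt{N/p}\right)$.
\end{theorem}

\begin{proof}
Let
\[K=\lceil N^{1/5}\rceil\qquad\text{and}\qquad\ell=\Lambda K\left\lceil\left(N^{3/5}+\sqrt{N/p}\right)/K\right\rceil.\]
We may assume $\ell\leq\eta^2\sqrt{N\sigma}$, since otherwise Theorem~\ref{thm:edges} suffices; in particular, $\ell\leq N$. We apply Lemma~\ref{lem:reduction} to each of the $k+1$ walks formed by every $(k+1)$st context, and accept if all $k+1$ events hold. Under $U$, the steps of such a walk are independent and uniform. As before, Markov's inequality finishes the proof once we have verified the lemma's hypotheses. Set
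\begin{gather*}
b=z^3\lceil N/\ell\rceil\,,\qquad C=\ell^2/N\,,\qquad D=K\ell^3/N^2\,,\\
w=z^5\tau/b=z^{221}\,,\qquad\beta=\eta K/(4\tau)\,,\qquad\theta=\eta^{1/4}\,.
\end{gather*}
Since $\tau\leq2z^{219}N/\ell\leq2z^{219}K^2/\Lambda$, we have
\[\beta K\geq w\,,\qquad C\geq\Lambda K\,,\qquad C\geq\Lambda/p\,,\qquad D\geq\Lambda\geq w^2\,.\]

Below, a match is a match of contexts, and matches with a run refer to its first $\ell$ steps unless we say otherwise. Cut $[0,\ell)$ into $\ell/K$ \emph{windows} of length $K$. Given a run $X$, let $H_I(Y)$ be the number of matches between window $I$ of $X$ and the run $Y$. The check requires that, for every ordering $X,Y,Z$ of the three runs,
\begin{itemize}
\item[(i)] $X$ has $(1\pm\eta)C$ matches with $Y$, has at most $C$ with itself, and contains no context more than $z$ times;
\item[(ii)] no step of $X$ has both the same context and the same character as a step of $Y$;
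\item[(iii)] any $b$ consecutive steps of $Y$ have at most $z^5$ matches with $X$, so any $\tau$ consecutive steps have at most $w$;
\item[(iv)] $\sum_IH_I(Y)H_I(Z)\leq(1+\eta)D$.
\end{itemize}

Under $U$, condition (i) fails with probability $O(1/(\eta^2C)+N/z!)$ and (ii) fails with probability $O(\eta^4)$. Given $X$, the number of $b$ given steps of $Y$ whose contexts occur in $X$ is binomial with mean at most $2z^3$. It exceeds $z^4$ with probability at most $2^{-z^4}$, which with (i) and a union bound takes care of (iii).

The sum in (iv) has $K\ell^3$ terms of the form $\mathbf 1[X_i=Y_j,\,X_{i'}=Z_{j'}]$, and its mean is $D$. Two terms are independent unless they share an equality or their four equalities form a cycle. The variance is therefore $O(D+K^2\ell^4/N^3)=O(D+D^2/C)$. By Chebyshev's inequality and the bounds above, the whole check fails with probability at most $\eta^3$.

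Now let $(P,\rho)$ be plausible and let $X$, $Y$ and $Z$ be independent runs from $\rho$. Call a context $y$ \emph{sticky for $X$} if, with probability at least $\beta$, the first $\tau$ steps of a fresh run from $y$ have more than $w$ matches with $X$. In Steps 1 and 2 we assume $K\leq\tau$, so $\beta\leq\eta$; these steps are not needed otherwise.

\step{Step 1: With probability $1-O(\eta)$, at most $\eta C$ matches between $X$ and $Y$ are at contexts sticky for $X$.}

Fix $X$ and follow $Y$ up to time $\ell-\tau$. Start a trial of $\tau$ steps whenever $Y$ is at a sticky context and no trial is under way. Each trial violates (iii) with conditional probability at least $\beta$. So the probability that (iii) holds and there are more than $z/\beta$ trials is at most $e^{-z}$. If (iii) holds and there are at most $z/\beta$ trials, then the trials and the last $\tau$ steps contain at most $(z/\beta+1)w\leq2zwK\leq\eta C$ matches.

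\step{Step 2: The fraction $\varphi$ of windows of $X$ whose contexts are all sticky for $X$ has expectation $O(\theta)$.}

Let $\mathcal B$ be the event that the check fails, or the conclusion of Step 1 fails, or $Y$ has no cover as in (b). Then $\Pr[\mathcal B]=O(\eta)$, so it is enough to prove $\varphi=O(\theta)$ for each fixed $X$ with $\Pr[\mathcal B\mid X]\leq\theta^2$. Call $Y$ \emph{nice} if $\Pr[\mathcal B\mid X,Y]\leq\theta$. This has probability at least $1-\theta$, and it implies all the conditions above that involve only $X$ and $Y$.

Call a context \emph{usable} if it is forgetful and not sticky for $X$. Let $H'_I$ count the matches in $H_I$ that are at usable contexts, and let $\mu_I=\E[\mathbf 1[Y\text{ is nice}]\,H'_I(Y)]$. A nice $Y$ has at most $\eta C$ matches at sticky contexts and at most $z^5\eta\ell/b\leq\theta C$ at contexts that are not forgetful. Thus $\sum_I\mu_I\geq(1-O(\theta))C$. Since $\mu_I=0$ for a $\varphi$ fraction of the windows and $C^2K/\ell=D$, the Cauchy--Schwarz inequality gives
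\begin{equation} \label{eq:bunch}
(1-\varphi)\sum_I\mu_I^2\geq(1-O(\theta))D\,.
\end{equation}

For an upper bound, fix a nice $Y$. Give each step of $Z$ weight $H_I(Y)$ for every match it has with window $I$ of $X$, so that the first $\ell$ steps weigh $\sum_IH_I(Y)H_I(Z)$ in total. By (iii) and $K\leq\tau$, each $H_I(Y)\leq w$. Call a step $j<\ell$ \emph{late} if steps $[j,j+\ell)$ weigh at most $3D$. By considering the first late step, we see that the late steps always weigh at most $3D$ in total. They weigh at most $(1+\eta)D$ when (iv) holds, so their expected weight is at most $(1+O(\theta))D$.

Given that $Z_j$ is a particular usable context, step $j$ is late with probability $1-O(\theta)$. Indeed, the context is not sticky, so steps $[j,j+\tau)$ weigh at most $w^2\leq D$ except with probability $\beta$. It is also forgetful, so after a uniform delay in $\{1,\ldots,\tau\}$ the run is within $\eta$ of a fresh run from $\rho$. The first $\ell$ steps of such a run weigh at most $2D$ except with probability $\theta$. Hence
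\[(1-O(\theta))\sum_IH_I(Y)\,\E[H'_I(Z)]\leq(1+O(\theta))D\,.\]
Using $\E[H'_I(Z)]\geq\mu_I$ and averaging over nice $Y$, we get $\sum_I\mu_I^2\leq(1+O(\theta))D$. With~\eqref{eq:bunch}, this shows $\varphi=O(\theta)$.

\medskip
Now let $J$ be uniform on $[0,\ell)$. Let $Y'$ agree with $Y$ up to and including the context $Y_J$, and continue independently from there. Both $Y$ and $Y'$ are runs from $\rho$. We discard the event $J>\ell-\tau$, which has probability at most $\eta$.

\step{Step 3: With probability $1-O(\theta)$, steps $[J,J+\tau)$ of $Y$ and of $Y'$ have fewer than $3K$ distinct contexts in common.}

This is trivial if $3K>\tau$. Otherwise, condition on $J$ and $Y'$, and let $A$ be the set of contexts in steps $[J,J+\tau)$ of $Y'$. Let $S$ consist of the first $K$ distinct elements of $A$ in steps $[J+2K,J+\tau)$ of $Y$ if there are that many, and let $S$ be empty if not. It suffices to show that $S$ is nonempty with probability $O(\theta)$.

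For $y\in A$ and $t\geq J$, let $q_t(y)=\Pr[y\in S\mid Y_0,\ldots,Y_t]$. Call $y$ \emph{surprising} if $y\in S$ although $q_t(y)<4\beta$ for some $t\geq J$. Stopping at the first such $t$ shows that $y$ is surprising with probability at most $4\beta$. The expected number of surprising elements is thus at most $4\beta\tau=\eta K$, and there are more than $K/2$ with probability at most $2\eta$.

Suppose $S$ is nonempty and has at most $K/2$ surprising elements. For any $t\in[J,J+2K)$, regenerate $Y$ from $Y_t$ onward and let $S'$ be the resulting version of $S$. With $S$ held fixed,
\[\E|S\cap S'|=\sum_{y\in S}q_t(y)\geq2\beta K\,.\]
Since $|S\cap S'|\leq K$, we have $|S\cap S'|>w$ with probability at least $2\beta-w/K\geq\beta$. All of $S'$ occurs in the first $\tau$ steps of the fresh run from $Y_t$, so $Y_t$ is sticky for $Y$. Thus all the contexts in the first window starting at or after $J$ are sticky for $Y$. By Step 2, this has unconditional probability $O(\theta)$.

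\step{Step 4: With probability $1-O(\theta)$, steps $[J,J+\ell)$ of $Y'$ have at most $6C$ matches with $Y$.}

We divide the matches $Y'_i=Y_j$ into four classes. By (b), $Y_J$ is forgetful with probability $1-O(\eta)$. In that case, after a uniform delay in $\{1,\ldots,\tau\}$, the continuation of $Y'$ is within $\eta$ of a run from $\rho$ independent of $Y$. So by (i), with probability $1-O(\eta)$, there are at most $2C$ matches with $i\geq J+\tau$. By symmetry, the same holds for matches with $i<J+\tau$ and $j\geq J+\tau$.

Matches with $i<J+\tau$ and $j<J$ are matches of $Y'$ with itself, and (i) allows at most $C$ of them. The remaining matches have $i,j\in[J,J+\tau)$, and by Step 3 and (i) there are at most $3Kz^2\leq C$ of those.

\step{Step 5: Step $J$ of $Y$ is likely with probability $O(\theta)$.}

Let $\pi(x)=\Pr[Y_J=x]$. Let $\nu(x)\leq\pi(x)$ be the probability that $Y_J=x$, that step $J$ of $Y$ is likely, and that the conclusion of Step 4 holds. Count the matches $X_i=Y_j$, with $i,j<\ell$, for which step $j$ of $Y$ is likely and steps $[i,i+\ell)$ of $X$ have at most $6C$ matches with $Y$. By the Markov property, the expected count is
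\[\ell^2\sum_x\pi(x)\nu(x)\geq\ell^2\sum_x\nu(x)^2\geq C\left(\sum_x\nu(x)\right)^2.\]

The count never exceeds $6C$, as we see by considering the least $i$ counted. Moreover, whenever $X$ visits a context at which $Y$ emitted a likely character, it emits the same character with conditional probability at least $p$, violating (ii). So with probability $1-O(\eta)$ there are at most $z/p$ such visits and, by (i), the count is at most $z^2/p\leq\eta C$. The expected count is therefore $O(\eta C)$, and $\sum_x\nu(x)=O(\sqrt\eta)$. Adding the probability that Step 4 fails gives $O(\theta)=O(z^{-6})$, as Lemma~\ref{lem:reduction} requires.
\end{proof}

It remains only to choose the parameters.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $z=\lceil z_0(k/\epsilon)\log_2\sigma\rceil$, so $h\geq1/z$. Since $2^h\leq\sigma$, the expression in the theorem is within a factor of 2 of
\[\max\left\{\sqrt{N2^h},\ \min\{\sqrt{N\sigma},N^{3/5}\}\right\},\]
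and the lower bound follows from Theorem~\ref{thm:lower}.

For the upper bound, let $p=2^{-h-\epsilon/2}$, which is at least $(1+1/z)/\sigma$. If at most $n/z$ characters of $s$ are likely, then
\[P(s)\leq2^{-(h+\epsilon/2)(1-1/z)n}<2^{-hn}\,.\]
The algorithms of Theorems~\ref{thm:edges} and~\ref{thm:threefifths} therefore both certify entropy $h$, with error probabilities at most $1/z$, and we use whichever reads fewer characters.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Gag10} T. Gagie, Bounds from a card trick, arXiv:1011.4609, 2010.

\bibitem{Gag09} T. Gagie, A lower bound on the complexity of approximating the entropy of a Markov source, arXiv:0912.5079, 2009.

\bibitem{KV16} S. Kamath, S. Verd\'u, Estimation of entropy rate and R\'enyi entropy rate for Markov chains, in: IEEE International Symposium on Information Theory, 2016.

\bibitem{HJLWWY18} Y. Han, J. Jiao, C.-Z. Lee, T. Weissman, Y. Wu, T. Yu, Entropy rate estimation for Markov chains with large state space, in: Advances in Neural Information Processing Systems, 2018.

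\bibitem{Sko26} M. Sk\'orski, Learning finite-memory binary sources, arXiv:2610.40845, 2026.

\bibitem{DDG18} C. Daskalakis, N. Dikkala, N. Gravin, Testing symmetric Markov chains from a single trajectory, arXiv:1704.06850, 2017.

\bibitem{CB19} Y. Cherapanamjeri, P. L. Bartlett, Testing Markov chains without hitting, arXiv:1902.01999, 2019.

\bibitem{WK20} G. Wolfer, A. Kontorovich, Minimax testing of identity to a reference ergodic Markov chain, arXiv:1902.00080, 2019.

\bibitem{GR00} O. Goldreich, D. Ron, On testing expansion in bounded-degree graphs, Electronic Colloquium on Computational Complexity, TR00-020, 2000.

\bibitem{Pan08} L. Paninski, A coincidence-based test for uniformity given very sparsely sampled discrete data, IEEE Transactions on Information Theory 54 (2008).

\bibitem{Goo53} I. J. Good, The serial test for sampling numbers and other tests for randomness, Proceedings of the Cambridge Philosophical Society 49 (1953).

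\bibitem{Rya19} B. Ryabko, Low-entropy stochastic processes for generating $k$-distributed and normal sequences, and the relationship of these processes with random number generators, Mathematics 7 (2019) 838.

\bibitem{BDKY15} I. Benjamini, H. Duminil-Copin, G. Kozma, A. Yadin, Disorder, entropy and harmonic functions, Annals of Probability 43 (2015).

\bibitem{LLR95} N. Linial, E. London, Y. Rabinovich, The geometry of graphs and some of its algorithmic applications, Combinatorica 15 (1995).

\bibitem{LPS03} R. Lyons, Y. Peres, O. Schramm, Markov chain intersections and the loop-erased walk, Annales de l'Institut Henri Poincar\'e, Probabilit\'es et Statistiques 39 (2003).

\bibitem{BLM13} S. Boucheron, G. Lugosi, P. Massart, Concentration Inequalities, Oxford University Press, 2013.

\end{thebibliography}

\end{document}
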